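# Optimal Query Complexity of Adaptive Zeroth-Order Finite-Sum Optimization at a Given Effective Rank

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many function values are needed to find an $\varepsilon$-stationary point of an average of $n$ non-convex $L$-smooth functions on $\mathbb R^d$. Let $\Delta$ bound the initial gap, let $K=L\Delta/\varepsilon^2$, and let $r\le d$ bound the effective rank of each component. For $K\ge C$ and $r\ge C\log^2(2ndK)$, we prove that the complexity over all randomized algorithms is, up to absolute constants,
$$\min\Big\{nrK,\quad nd+d\sqrt n\,K,\quad nd+d\,n^{2/3}r^{1/3}K^{2/3}+\sqrt{nrd}\,K\Big\}.$$
The first two entries are known upper bounds. The third improves on the better of them by a factor of up to $n^{1/4}$. An adaptive variance reduction algorithm attains it without knowing $L$, $r$ or $\Delta$, at an additive logarithmic start-up cost.

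**Keywords:** Zeroth-order Algorithm; Adaptive Algorithm; Variance Reduction; Finite-sum Optimization; Lower Bound.

## 1. Introduction

Many learning problems ask for a stationary point of an average of $n$ losses. The recursive estimator of SARAH [1] led to SPIDER [2] and PAGE [3], which use $O(n+\sqrt nK)$ component gradients. In 2022, Kavis et al. [4] gave SPIDER an adaptive step size, at the price of logarithmic factors. Jiang et al. [5] removed these factors, and Marumo and Takeda [6] gave a parameter-free form of PAGE.

When only function values are available, finite differences turn such methods into algorithms with $O(nd+d\sqrt nK)$ queries [2, 7]. In 2023, Zhu and Zhang [8] proposed the adaptive method ZO-AdaSPIDER. With epoch length $n$, their main theorem states the rate $O(n^{1/4}\log T/\sqrt T)$, and an iteration costs $\Theta(d)$ queries on average.

A second line of work replaces $d$ by an effective rank $r$ of the Hessian [9–11]. Recently, Peng, Tang and Jia [12] showed that $O(rK)$ values suffice for a single function, and that this is optimal when $rK\le d$. For a finite sum this gives $O(nrK)$. As for other lower bounds, the chain construction of Carmon et al. [13] was followed by the bound $\Omega(\sqrt nK)$ for gradients of individually smooth components [14]. Xia and Yuan [15] proved $\Omega(dK)$ for exact values of one function when $d\gtrsim K\log K$.

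Thus one approach reduces $n$ to $\sqrt n$, and the other reduces $d$ to $r$. We determine how far the two savings can be combined. Define
$$\Phi=nd+\min\big\{d\sqrt n\,K,\ \ d\,n^{2/3}r^{1/3}K^{2/3}+\sqrt{nrd}\,K\big\}.\tag{1}$$
Our contributions are the following.

1) We give an algorithm with $O(1)$ expected queries per iteration, on average, and rate $O((nrd)^{1/4}\sqrt{L\Delta/T})$ for $T\ge nd^2$ (Theorem 1). Its adaptive form uses $O(\Phi)$ queries plus a logarithmic number of full gradient estimates (Theorem 2).

2) We prove that $\min\{nrK,\Phi\}$ queries are necessary for every randomized algorithm, once $r$ is at least polylogarithmic (Theorem 3). In particular, the bound $\sqrt n\,rK$ is unattainable in general, and variance reduction cannot help when $d\ge nr$.

3) If the effective rank is bounded only pointwise, we prove that the better of the two known bounds is optimal (Theorem 4).

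Section 2 states the problem. Section 3 gives the algorithms and assumptions, Section 4 contains the proofs, and Section 5 concludes.

## 2. Problem Statement and the Notations

### 2.1. Problem Statement

We consider
$$\min_{x\in\mathbb R^d}f(x)=\frac1n\sum_{i=1}^nf_i(x).$$
A query $(i,x)$ returns the exact value $f_i(x)$. The goal is a point with $\|\nabla f(x)\|\le\varepsilon$. The *complexity* of a class of instances is the least worst-case expected number of queries among randomized algorithms that succeed with probability at least $2/3$ on every instance. Queries, outputs and computation are unrestricted.

Put $A=K/\sqrt n$ and
$$\Psi(A)=\min\big\{A,\ (rA^2)^{1/3}+A\sqrt{r/d}\big\},$$
so that $\Phi=nd(1+\Psi(A))$. Table 1 shows the four regimes of $\Phi$.

**Table 1.** The order of $\Phi$

| Range of $K$ | Order of $\Phi$ |
|---|---|
| $K\le\sqrt n$ | $nd$ |
| $\sqrt n\le K\le r\sqrt n$ | $d\sqrt n\,K$ |
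| $r\sqrt n\le K\le\sqrt{nd^3/r}$ | $d\,n^{2/3}r^{1/3}K^{2/3}$ |
| $K\ge\sqrt{nd^3/r}$ | $\sqrt{nrd}\,K$ |

In the last regime, the gain over both earlier bounds is $\min\{\sqrt{d/r},\sqrt{nr/d}\}$. It equals $n^{1/4}$ when $d=r\sqrt n$.

### 2.2. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\preceq$ for the semidefinite order. The letters $c,C$ denote positive absolute constants. For a radius $\mu>0$ and $u\ne0$, let
$$\partial_i(x;u)=\frac{f_i(x+\mu u/\|u\|^2)-f_i(x)}{\mu/\|u\|^2},\qquad \delta_i(x,x';u)=\partial_i(x;u)-\partial_i(x';u),$$
and let $\hat\nabla f(x)=\frac1n\sum_{i,j}\partial_i(x;e_j)e_j$. Each $\delta_i$ costs four queries. For $L$-smooth components,
$$|\delta_i(x,x';u)-\langle\nabla f_i(x)-\nabla f_i(x'),u\rangle|\le L\mu,\qquad\|\hat\nabla f(x)-\nabla f(x)\|\le\tfrac12\sqrt dL\mu.\tag{2}$$

## 3. Algorithm Design and Assumptions

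### 3.1. Algorithm Design

For each component we keep a matrix $M_i$, initially $\tau^3I$, and put $\Sigma_i=M_i^{1/3}$. The ellipsoid $\{g:\|\Sigma_i^{-1}g\|\le1\}$ predicts how $\nabla f_i$ changes per unit of distance. When a measured change $\tilde g$ has $\|\Sigma_i^{-1}\tilde g\|>2$, we perform the *update*
$$M_i\leftarrow M_i+w\tilde g\tilde g^\top,\qquad w=\min\{w'>0:\ \tilde g^\top(M_i+w'\tilde g\tilde g^\top)^{-2/3}\tilde g=1\}.\tag{3}$$
The minimum exists, because the quadratic form is continuous in $w'$, starts above $4$, and is at most $\|\tilde g\|^2(\tau^3+w'\|\tilde g\|^2)^{-2/3}$.

Long axes of the ellipsoid are sampled and refreshed more often than short ones. We organize the refreshes by *cells*. Each component always has $d$ open cells, one for each vector $u$ of an orthonormal eigenbasis of $\Sigma_i$. A cell opened at time $t_0$ with eigenvalue $\sigma$ has an account $\zeta$, initially $0$, and the deadline
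$$t_0+\lceil nd\tau/\sigma\rceil .$$
It is closed at its deadline or at the next update of $M_i$, whichever comes first. Call this time $t_1$. At its deadline it is *settled*, which changes the gradient estimate $v$ by
$$v\leftarrow v-\zeta+\tfrac1n\delta_i(x_{t_1},x_{t_0};u)\,u.\tag{4}$$
A cell that is closed early still waits for its original deadline. This keeps the estimation error a sum of martingale differences while the matrices change.

**Table 2.** Algorithm 1: one run

**Input:** $x_0$; an integer $m\ge1$; $s,\tau,\mu>0$. Put $T=ndm$.

**Output:** $x_T$, and a point $\hat x$ drawn uniformly from $x_0,\dots,x_{T-1}$.

Set $v=v_0=\hat\nabla f(x_0)$ and $M_i=\tau^3I$, and open the cells. For $t=1,\dots,T$:

1. Set $x_t=x_{t-1}-sv/\|v\|$. If $v=0$, use any unit vector.
2. Draw $i=i_t$ uniformly. Let $(\sigma_j,u_j)$ be the eigenpairs of its open cells. Draw $j$ with probability $\pi_j=\sigma_j/\operatorname{tr}\Sigma_i$.
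3. Add $\delta_i(x_t,x_{t-1};u_j)u_j/\pi_j$ to $v$ and to the account of that cell.
4. Draw $\xi\sim N(0,I)$ and compute $Y=\delta_i(x_t,x_{t-1};\tau\Sigma_i^{-1}\xi)/(s\tau)$.
5. With probability $\min\{1,Y^2/d\}$, *inspect*: compute $\tilde g=\frac1s\sum_l\delta_i(x_t,x_{t-1};u_l)u_l$. If then $\|\Sigma_i^{-1}\tilde g\|>2$, apply (3), close the open cells of $i$, and open $d$ new ones.
6. For each cell with deadline $t$: if it is still open, close it and open a new cell with the same vector; then settle the old cell by (4).
7. Set $v_t=v$.

Algorithm 2 adapts the step length $s$ and the scale $\tau$. It tries to decrease $f$ by a target $D$, doubling the effort after a failure and the target after a success.

**Table 3.** Algorithm 2: adaptive algorithm

**Input:** $x_0$; $\varepsilon$; a first target $D_0>0$; a radius $\mu_0>0$.

Set $x=x_0$, $D=D_0$ and $m=1$. Repeat:

1. Set $T=ndm$, $s=32D/(\varepsilon T)$, $\tau=\varepsilon/(2080\sqrt n\,ds)$ and $\mu=\min\{\mu_0,s/(4dT)\}$.
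2. Run Algorithm 1 from $x$. If it would exceed $5400T$ queries, abort it, double $m$, and return to step 1.
3. If $\|\hat\nabla f(\hat x)\|\le3\varepsilon/4$, output $\hat x$ and stop.
4. If $f(x_T)\le f(x)-D$, set $x=x_T$, double $D$, and set $m=1$. Otherwise double $m$.

Several ingredients have precedents. The recursive estimator and the normalized step come from [1, 2]. Sampling according to known smoothness matrices appears in [16, 17], and refreshing single component–direction pairs appears in [16, 18]. Paying $d$ queries for each discovered direction appears in [12]. The potentials in Lemma 1 are related to those of AdaGrad [19] and of streaming ellipsoid approximation [20].

### 3.2. Assumptions

**Assumption 1:** Each $f_i$ is $L$-smooth. For some $r\in[1,d]$, there are symmetric matrices $H_i$ with
$$-H_i\preceq\nabla^2f_i(x)\preceq H_i\ \text{ for almost every }x,\qquad \|H_i\|\le L,\qquad\operatorname{tr}H_i\le rL.$$

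This is the effective rank condition of [11], imposed on each component. The $H_i$ are unknown and may be unrelated to one another. For $r=d$ the condition is exactly $L$-smoothness of the components, so every problem in the setting of [8] is covered.

**Assumption 2:** $f(x_0)-\inf f\le\Delta$.

If $-H\preceq G\preceq H$, then $(u^\top Gu')^2\le(u^\top Hu)(u'^\top Hu')$. We apply this to the Hessian of a mollification of $f_i$, integrate along a segment, and pass to the limit. This gives
$$gg^\top\preceq LH_i\qquad\text{for } g=\frac{\nabla f_i(x)-\nabla f_i(x')}{\|x-x'\|}.\tag{5}$$

## 4. Convergence Analysis

### 4.1. Important Lemmas

Call a run of Algorithm 1 *admissible* if $\mu\le s/(4dT)$ and
$$L\le\tau\qquad\text{or}\qquad rL^2\le\tau^2\min\{m,d\}.\tag{6}$$
Lemmas 1–3 concern admissible runs under Assumption 1. In such a run $L^2\le d\tau^2$. Write
$$g_{t,i}=\frac{\nabla f_i(x_t)-\nabla f_i(x_{t-1})}s,\qquad\eta_t=\|\Sigma_{i_t}^{-1}g_{t,i_t}\|,$$
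with $\Sigma_{i_t}$ taken at the start of iteration $t$. By (2),
$$\|\tilde g-g_{t,i_t}\|\le\tau/4,\qquad|Y-\langle\Sigma_{i_t}^{-1}g_{t,i_t},\xi\rangle|\le1/4.\tag{7}$$

**Lemma 1:** Each $M_i$ is updated at most $15m$ times, and $\operatorname{tr}\Sigma_i\le11d\tau$ at all times.

**Proof:** If $L\le\tau$, then $\|\tilde g\|\le5\tau/4$ and no update occurs. So assume the second condition in (6), and drop the index $i$.

Let $W$ be the sum of the weights used so far. Put $X=M-\tau^3I$ and $Z=\operatorname{tr}\Sigma-d\tau$. During an update, for $0\le w'\le w$,
$$\frac{d}{dw'}\operatorname{tr}(M+w'\tilde g\tilde g^\top)^{1/3}=\tfrac13\tilde g^\top(M+w'\tilde g\tilde g^\top)^{-2/3}\tilde g\ge\tfrac13.$$
Hence $W\le3Z$.

Work in an eigenbasis of $H$, with eigenvalues $\lambda_j$. By (5) and (7), every measured vector satisfies $\tilde g\tilde g^\top\preceq\operatorname{diag}(G_j)$, where $G_j=2L\lambda_j+\tau^2/8$. Therefore $\sum_jX_{jj}/G_j\le W$. We claim that
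$$(\tau^3+X_{jj})^{1/3}-\tau\le\frac{X_{jj}}{6G_j}+\frac{5L\lambda_j}\tau.$$
If $L\lambda_j\le\tau^2/8$, the left side is at most $X_{jj}/(3\tau^2)\le X_{jj}/(6G_j)$. Otherwise it is at most $X_{jj}^{1/3}\le X_{jj}/(6G_j)+\sqrt{G_j}$, and $\sqrt{G_j}\le\sqrt{3L\lambda_j}\le5L\lambda_j/\tau$.

Concavity gives $\operatorname{tr}M^{1/3}\le\sum_jM_{jj}^{1/3}$. Summing the claim, we get $Z\le W/6+5rL^2/\tau$. Since $W\le 3Z$,
$$Z\le10rL^2/\tau\le10\tau\min\{m,d\}.$$

Now consider one update $M\to M'$, and let $\beta=1+w\tilde g^\top M^{-1}\tilde g=\det M'/\det M$. Then $M'\preceq\beta M$. The power $-2/3$ reverses the semidefinite order, so $1\ge4\beta^{-2/3}$, that is, $\beta\ge8$. Thus each update at least doubles $\det\Sigma$. Since $\ln\det(\Sigma/\tau)\le Z/\tau\le10m$, there are at most $15m$ updates. ∎

**Lemma 2:** We have $\sum_{t=1}^T\mathbb E\eta_t^2\le69T$, and the expected number of queries is at most $670T$.

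**Proof:** Condition on the past and on $i_t$. By (7), $Y$ is within $1/4$ of an $N(0,\eta_t^2)$ variable. Also $\eta_t^2\le L^2/\tau^2\le d$.

Suppose $\eta_t>3$. Then $|Y|\ge11\eta_t/12$ with probability at least $0.3$, so an inspection occurs with probability at least $\eta_t^2/(4d)$. By (7), that inspection causes an update. Hence, in all cases,
$$\eta_t^2\le9+4d\,\mathbb P(\text{update at }t\mid\text{past},i_t).$$
There are at most $15nm=15T/d$ updates, which proves the first claim.

The conditional probability of an inspection is at most $(2\eta_t^2+1)/d$. Each inspection costs $4d$ queries, so inspections cost at most $556T$ in expectation.

At most $15T$ cells are closed by updates. Any other settled cell stays open for at least $nd\tau/\sigma$ iterations. Charging it $\sigma/(nd\tau)$ per iteration and using Lemma 1, we find at most $11T$ such cells. Settlements therefore cost at most $104T$. Initialization and steps 3–4 cost at most $10T$. ∎

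**Lemma 3:** We have
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|v_t-\nabla f(x_t)\|\le32\sqrt n\,d\tau s.$$

**Proof:** Define $v_t^\circ$ with the same points, cells and random choices as $v_t$, but with exact directional derivatives. At most $ndT$ cells are settled, and $1/\pi_j\le11d$. So (2) gives
$$\|v_t-v_t^\circ\|\le(\sqrt d+dT+11dT)L\mu\le4d\tau s.\tag{8}$$

Let $\hat g_l=\langle g_{l,i_l},u_j\rangle u_j/\pi_j$ be the exact sample at iteration $l$. For $t\ge l$, consider the cells of component $i$ that are open at the start of iteration $l$ and have deadline greater than $t$. Let $\Pi_{l,i}^t$ be the projector onto the span of their vectors.

The true gradient increments over a settled cell telescope to the exact form of the last term in (4). Thus only unsettled cells contribute to the error:
$$v_t^\circ-\nabla f(x_t)=s\sum_{l=1}^t\Big(\Pi_{l,i_l}^t\hat g_l-\frac1n\sum_i\Pi_{l,i}^tg_{l,i}\Big).$$
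Deadlines never change, so $\Pi_{l,i}^t$ is determined before the random choices of iteration $l$. So is $g_{l,i}$. For fixed $t$ the summands are therefore martingale differences, and
$$\mathbb E\|v_t^\circ-\nabla f(x_t)\|^2\le s^2\sum_{l\le t}\mathbb E\|\Pi_{l,i_l}^t\hat g_l\|^2.$$

A cell that is open at the start of iteration $l$ was opened at time $l-1$ or earlier. Its vector $u_j$ thus appears in $\Pi_{l,i_l}^t$ for at most $nd\tau/\sigma_j$ values of $t\ge l$. Summing over $t$ and averaging over $j$ gives at most
$$\sum_j\frac{\langle g_{l,i_l},u_j\rangle^2}{\pi_j}\cdot\frac{nd\tau}{\sigma_j}=nd\tau\,(\operatorname{tr}\Sigma_{i_l})\,\eta_l^2\le11nd^2\tau^2\eta_l^2.$$
By Lemma 2, $\sum_t\mathbb E\|v_t^\circ-\nabla f(x_t)\|^2\le759\,nd^2\tau^2s^2T$. Jensen's inequality and (8) finish the proof. ∎

### 4.2. Convergence Analysis

**Theorem 1:** Under Assumptions 1 and 2, an admissible run uses at most $670T$ queries in expectation and satisfies
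$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac\Delta{sT}+65\sqrt n\,d\tau s.$$
In particular, let $T\ge nd^2$, $\tau=L\sqrt{r/d}$ and $s=(\Delta/(65\sqrt n\,d\tau T))^{1/2}$. Then the right side is at most
$$17\,(nrd)^{1/4}\sqrt{L\Delta/T}.$$

**Proof:** Smoothness and the normalized step give
$$f(x_{t+1})\le f(x_t)-s\|\nabla f(x_t)\|+2s\|v_t-\nabla f(x_t)\|+Ls^2/2.$$
Summing over $t$, we obtain
$$\frac1T\sum_{t<T}\|\nabla f(x_t)\|\le\frac{f(x_0)-f(x_T)}{sT}+\frac2T\sum_{t<T}\|v_t-\nabla f(x_t)\|+\frac{Ls}2.\tag{9}$$
Now apply Lemmas 2 and 3, together with $L\le d\tau$. ∎

**Theorem 2:** Let Assumptions 1 and 2 hold, and let $D_0\le\Delta$ and $\mu_0\le\varepsilon/(2\sqrt dL)$. Then Algorithm 2 stops almost surely, its output is $\varepsilon$-stationary, and its expected number of queries is
$$O\big(\Phi+nd\log(\Delta/D_0)\big).$$

The bound does not depend on $\mu_0$, so this radius may be arbitrarily small. If $D_0$ exceeds the true gap, the theorem applies with $\Delta=D_0$.

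**Proof:** By (2), step 3 accepts only $\varepsilon$-stationary points, and it accepts every point whose gradient norm is at most $\varepsilon/2$.

Call the runs with a given target $D$ a *phase*, and put $A_D=LD/(\sqrt n\varepsilon^2)$. Step 1 gives $L/\tau=66560A_D/m$. By (6), the run is admissible once
$$m\ge m_D:=C(1+\Psi(A_D)).$$

Consider such a run, continued to its end even if it is aborted. By Lemma 2, it is aborted with probability at most $1/8$. Let $\mathcal N$ be the event that it decreases $f$ by less than $D$. By (9) and Lemma 3,
$$\mathbb E\big[\|\nabla f(\hat x)\|\mathbf 1_{\mathcal N}\big]\le\frac D{sT}+65\sqrt n\,d\tau s=\frac\varepsilon{16}.$$
So the probability that $\mathcal N$ holds and $\|\nabla f(\hat x)\|>\varepsilon/2$ is at most $1/8$.

Each run with $m\ge m_D$ therefore ends the phase with conditional probability at least $3/4$. Every run costs $O(ndm)$, and $m$ doubles after each failure. Hence the phase costs $O(nd\,m_D)$ in expectation.

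The target $2^jD_0$ is reached only after a total decrease of at least $(2^j-1)D_0$, so every target is at most $2\Delta$. Summing the geometric series gives $\sum_D\Psi(A_D)=O(\Psi(A))$, and there are $O(1+\log(\Delta/D_0))$ phases. ∎

### 4.3. Lemmas for the Lower Bound

We construct an instance with $m$ stages, each of which hides a vector of $\mathbb R^k$ among the $n$ components. Sequential hiding follows [13]. A workspace with a hidden center and a stagewise simulation are used in [15], and a signal spread over all components is used in [14, 21]. Recursive hard instances appear in [15, 22].

The trace constraint imposes two further requirements. The stages must be put in order using only polylogarithmically many directions of high curvature. The hidden vectors must enter with much smaller curvature.

**Variables.** Let $m=2^{h_*}$, let $k\ge p\ge C\log(2nkm)$, and put $\rho_h=3\cdot2^{h/2}$. Level $0$ consists of $y\in\mathbb R^k$ and a register $z_0'\in\mathbb R^p$. Each level $h=1,\dots,h_*$ consists of two registers $z_h,z_h'\in\mathbb R^p$. The registers have total dimension $P=(2h_*+1)p$. Put
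$$U=\tfrac12\|y\|^2+\sum_h\ \sum_{\text{registers }z\text{ of level }h}\tfrac12(\|z\|-\rho_h)_+^2.$$

**Random data.** Take a complete binary tree with leaves $t=1,\dots,m$, numbered from left to right. Leaf $t$ has vectors $w_{1t},\dots,w_{nt}\sim N(0,I_k/k)$, and we put $\theta_t=n^{-1/2}\sum_iw_{it}$. Each node of height $h$ has a key $\kappa'$ for the register $z_h'$. If $h\ge1$, it also has a key $\kappa$ for $z_h$. Keys are uniform on the sphere of radius $\rho_h$. All keys and all $w_{it}$ are independent.

**Bumps and guides.** Let $\varphi(u)$ equal $1$ for $u\le\frac14$, $\cos^2(2\pi(u-\frac14))$ on $[\frac14,\frac12]$, and $0$ for $u\ge\frac12$. Then $|\varphi'|=4\pi\sqrt{\varphi(1-\varphi)}$. Fix a smooth nonincreasing $\psi:[0,\infty)\to[0,20]$ that is constant near $0$, has slope $-4$ on $[\frac14,3]$, and vanishes on $[4,\infty)$.

For a key $\kappa$ of a level-$h$ register $z$, define its bump and its guide by
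$$b_\kappa=\varphi(\|z-\kappa\|/\rho_h),\qquad\gamma_\kappa=\rho_h\psi(\|z-\kappa\|/\rho_h).$$
The bump of $\theta_t$ is $\varphi(\|y-\theta_t\|)$. For $z\neq\kappa$, let $\partial_\kappa$ denote the derivative in $z$ along $(z-\kappa)/\|z-\kappa\|$. Then
$$\partial_\kappa U\ge0,\quad\partial_\kappa b_\kappa\le0,\quad\partial_\kappa\gamma_\kappa\le0,\qquad b_\kappa<1\ \Rightarrow\ \partial_\kappa(U-\tfrac12\gamma_\kappa)\ge1.\tag{10}$$
The first inequality holds because $U$ is convex in $z$ and is minimized at $\kappa$. For the implication, use the slope of $\psi$ when $\|z-\kappa\|\le3\rho_h$. Otherwise $\|z\|>2\rho_h$, and $\partial_\kappa U\ge(\|z\|-\rho_h)^2/(\|z\|+\rho_h)\ge1$.

**Clipping.** Fix a smooth odd function $\chi$ with $\chi(u)=u$ on $[-1,1]$ that is constant on $[2,\infty)$. Let $L_0\ge1$ be the Lipschitz constant of $u\chi'(u)$, and put $R_0=32L_0$. For a parameter $R\ge4R_0$, let $\chi_R(u)=R\chi(u/R)$.

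**The functions.** Let $\Gamma\ge1$ be an absolute constant, to be fixed in Lemma 6. Define
$$B_0=4R_0+60,\qquad J_h=B_{h-1}+20\rho_h+\Gamma2^{7h/8},\qquad B_h=B_{h-1}+20\rho_h+J_h.$$
Dividing by $2^h$ and summing shows that $J_h\le B_h\le C\Gamma2^h$.

For each node $\nu$, let $a_\nu=b_{\kappa'}$, where $\kappa'$ is its primed key. For a leaf $t$, put
$$V_t=2R_0+\varphi(\|y-\theta_t\|)\gamma_{\kappa'}.$$
For a node $\nu$ of height $h$ with left child $-$ and right child $+$, put
$$V_\nu=(1-b_\kappa)(V_-+a_-\gamma_\kappa)+b_\kappa(V_++a_+\gamma_{\kappa'}+J_h).\tag{11}$$
Let $\omega_t$ be the product, along the path from the root to leaf $t$, of $1-b_\kappa$ at left turns and $b_\kappa$ at right turns. These weights are nonnegative and sum to $1$. Finally, put
$$F_i=U-V_{\rm root}-\sqrt n\sum_t\omega_t\,\chi_R(\langle w_{it},y\rangle),\qquad F=\frac1n\sum_iF_i.\tag{12}$$

**Lemma 4:** With probability at least $0.9$, the following event $\mathcal G$ holds. All $w_{it}$ and $\theta_t$ have norm at most $2$, and
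$$\langle\nabla_yF,y\rangle\ge\|y\|^2/2\quad\text{whenever }\|y\|\ge R_0.$$

**Proof:** We use Gaussian concentration and the contraction principle [23]. Each norm bound fails with probability at most $e^{-k/2}$.

The function $q(u)=u\chi_R'(u)$ is odd and $L_0$-Lipschitz. Let
$$Z_t(\varrho)=\sup_{\|y\|\le\varrho}n^{-1/2}\sum_iq(\langle w_{it},y\rangle).$$
Since $q$ is odd, multiplying the summands by independent random signs does not change the law. Contraction then gives $\mathbb EZ_t(\varrho)\le L_0\varrho\,\mathbb E\|\theta_t\|\le L_0\varrho$. Moreover, $Z_t(\varrho)$ is $L_0\varrho$-Lipschitz in $(w_{it})_i$. For $\varrho=2^jR_0$ with $j\ge0$, concentration gives
$$\mathbb P\big(Z_t(\varrho)>\varrho^2/8\big)\le e^{-2k4^j}.$$
A union bound excludes all these failures with probability at least $0.9$.

Given $\|y\|\ge R_0$, choose such a $\varrho$ with $\varrho/2\le\|y\|\le\varrho$. The bumps of the $\theta_t$ vanish near $y$, so
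$$\langle\nabla_yF,y\rangle\ge\|y\|^2-\sum_t\omega_tZ_t(\varrho)\ge\|y\|^2/2.\qquad∎$$

Let $\bar V_\nu$ be defined by (11) after adding $\langle\theta_t,y\rangle$ to each leaf function $V_t$. On $\mathcal G$, the clipping is inactive for $\|y\|\le2R_0$, and there $F=U-\bar V_{\rm root}$. By induction, a node of height $h$ has $0\le V_\nu\le B_h$ everywhere, and $0\le\bar V_\nu\le B_h$ for $\|y\|\le R_0$. By Lemma 4, the infimum of $F$ may be taken over $\|y\|\le R_0$. Hence
$$F(0)-\inf F\le B_{h_*}\le C\Gamma m.\tag{13}$$

**Lemma 5:** On $\mathcal G$, a node of height $h$ satisfies $\|\nabla\bar V_\nu\|\le C\Gamma\rho_h$ for $\|y\|\le R_0$. Let $\Pi_i$ be the projector onto the span of $w_{i1},\dots,w_{im}$, and put
$$\tilde H_i=C\Gamma\Big[\big(I_k+\tfrac{\sqrt n}R\Pi_i\big)\oplus\sqrt nR\,I_P\Big].$$
Then, almost everywhere,
$$-\tilde H_i\preceq\nabla^2F_i\preceq\tilde H_i,\qquad\|\nabla^2F_i\|_*\le C\Gamma(k+\sqrt nRP).$$

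**Proof:** All the functions have locally Lipschitz gradients. Fix a direction $u$, let $u_h$ be its level-$h$ part, and let dots denote derivatives along $u$. For a level-$h$ key,
$$|\dot b|\le C\frac{\|u_h\|}{\rho_h},\quad|\ddot b|\le C\frac{\|u_h\|^2}{\rho_h^2},\quad|\dot\gamma|\le C\|u_h\|,\quad|\ddot\gamma|\le C\frac{\|u_h\|^2}{\rho_h}.$$
Let $\alpha_h$ and $\beta_h$ be the essential suprema of $|\dot V_\nu|$ and $|\ddot V_\nu|$ over nodes of height $h$. Then $\alpha_0\le C\|u_0\|$ and $\beta_0\le C\|u_0\|^2$.

In (11), the derivatives of $V_\pm$ enter through a convex combination, $a_\pm$ depends only on level $h-1$, and both brackets are at most $C\Gamma\rho_h^2$. The product rule gives
$$\alpha_h\le\alpha_{h-1}+C\|u_{h-1}\|+C\Gamma\rho_h\|u_h\|,$$
$$\beta_h\le\beta_{h-1}+C\alpha_{h-1}\|u_h\|/\rho_h+C\Gamma(\|u_{h-1}\|^2+\|u_h\|^2).$$
Consequently,
$$\alpha_h\le C\Gamma\sum_{j\le h}\rho_j\|u_j\|\le C\Gamma\rho_h\|u\|,\qquad\beta_h\le C\Gamma\sum_{j\le l}2^{(j-l)/2}\|u_j\|\|u_l\|\le C\Gamma\|u\|^2.$$
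The same argument applies to $\bar V_\nu$ for $\|y\|\le R_0$. Since $U$ is $1$-smooth, the Hessian of $U-V_{\rm root}$ has norm at most $C\Gamma$.

Now split $u=(u_y,u_z)$ into its $y$ part and its register part. Let $\alpha_h'$ and $\beta_h'$ be the essential suprema of $\sum_t|\dot\omega_t|$ and $\sum_t|\ddot\omega_t|$ for the weights within a subtree of height $h$. They vanish for $h=0$, and
$$\alpha_h'\le\alpha_{h-1}'+C\frac{\|u_h\|}{\rho_h},\qquad\beta_h'\le\beta_{h-1}'+C\alpha_{h-1}'\frac{\|u_h\|}{\rho_h}+C\frac{\|u_h\|^2}{\rho_h^2}.$$
So $\alpha_h'\le C\|u_z\|$ and $\beta_h'\le C\|u_z\|^2$.

We have $|\chi_R|\le CR$, $|\chi_R'|\le C$, $|\chi_R''|\le C/R$ and $|\langle w_{it},u_y\rangle|\le2\|\Pi_iu_y\|$. The second derivative of the last term of $F_i$ is therefore at most
$$C\sqrt n\big(R\|u_z\|^2+\|u_z\|\|\Pi_iu_y\|+\|\Pi_iu_y\|^2/R\big)$$
in absolute value. The middle term is dominated by the other two, which proves the matrix bound.

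Finally, the $yy$ block of the Hessian of that term is a convex combination of rank-one matrices of norm at most $C\sqrt n/R$. The rest of that Hessian has rank at most $2P$ and norm at most $C\sqrt nR$. This proves the nuclear norm bound. ∎

**Lemma 6:** If $\Gamma$ is a large enough absolute constant, then on $\mathcal G$ every point with $\|\nabla F\|\le1/8$ has $a_{\rm root}=1$.

**Proof:** By Lemma 4 we may assume $\|y\|\le R_0$. Let $U_h$ be the part of $U$ on levels at most $h$. Put $\epsilon_0=1/4$ and $\epsilon_h=\epsilon_{h-1}-C_12^{-h/4}/\Gamma$, where $C_1$ is the absolute constant in (14) below. Choose $\Gamma$ so that all $\epsilon_h\ge1/8$. We prove by induction that, for each node $\nu$ of height $h$ and each constant $\lambda\ge0$,
$$\|\nabla(U_h-\bar V_\nu-\lambda a_\nu)\|\le\epsilon_h\ \Longrightarrow\ a_\nu=1.$$
The lemma is the case of the root with $\lambda=0$.

At a leaf, the $y$-gradient is $y-\theta_t$ times a scalar that is at least $1$. So $\|y-\theta_t\|\le1/4$, and the bump of $\theta_t$ equals $1$. Then (10), applied to $\kappa'$, forces $a_t=1$.

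At an inner node, write $b=b_\kappa$. Let $S_-$ and $S_+$ be the two brackets of (11), with $\bar V$ in place of $V$. Then $S_+-S_-\ge\Gamma2^{7h/8}$. If $b<1$, the derivative along $\partial_\kappa$ is
$$\partial_\kappa U+|\partial_\kappa b|(S_+-S_-)+(1-b)a_-|\partial_\kappa\gamma_\kappa|\le\tfrac14,$$
and all three terms are nonnegative. Since $|\partial_\kappa b|=4\pi\sqrt{b(1-b)}/\rho_h$, we get
$$\min\{b,1-b\}\le C\rho_h^2\,\Gamma^{-2}2^{-7h/4}.$$
This also holds when $b=1$. Let $\nabla'$ denote the gradient in the levels below $h$. By Lemma 5, $\|\nabla'S_\pm\|\le C\Gamma\rho_h$, so
$$\min\{b,1-b\}\,\|\nabla'(S_+-S_-)\|\le C_12^{-h/4}/\Gamma.\tag{14}$$

Suppose $b\le1/2$. By (14), $\|\nabla'(U_{h-1}-\bar V_--\gamma_\kappa a_-)\|\le\epsilon_{h-1}$. The value $\gamma_\kappa\ge0$ does not depend on the lower levels, so the induction hypothesis gives $a_-=1$. By (10), the derivative along $\partial_\kappa$ is then at least $1$, a contradiction.

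Hence $b>1/2$, and the same argument gives $a_+=1$. The guide $\gamma_{\kappa'}$ now has a coefficient greater than $1/2$. By (10), applied to $\kappa'$, we conclude that $a_\nu=1$. ∎

**Lemma 7:** Let $N=\lfloor nk/2\rfloor$. For any algorithm querying (12), the probability that it stops after fewer than $mN$ queries at a point with $a_{\rm root}=1$ is at most $0.1$.

**Proof:** Fix the random seed of the algorithm. We order the secrets as follows. A leaf lists $\theta_t$ and then $\kappa'$. An inner node lists the secrets of its left child, then $\kappa$, then those of its right child, and then $\kappa'$. Stage $t$ consists of $\theta_t$, the vectors $w_{it}$, and the keys listed after $\theta_t$ and before the next $\theta$.

By construction, the guide of each key is multiplied by the bump of the preceding secret. Also, for $t>1$, the weight $\omega_t$ contains the bump of the key just before $\theta_t$. Let $F_i^{(t)}$ be $F_i$ with all bumps of stages $t,\dots,m$ replaced by zero. Its value is then determined by the query point, the stages before $t$, and the single number $\langle w_{it},y\rangle$.

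Consider a simulated run of $m$ blocks of $N$ queries, in which block $t$ is answered by $F_i^{(t)}$. If the algorithm stops, let all remaining queries be made at its output. Call a query in block $t$ a *hit* if some bump of a stage $t'\ge t$ is nonzero there. Without hits, the real and simulated runs agree. In that case an output produced after fewer than $mN$ queries has $a_{\rm root}=0$. It remains to bound the probability of a hit.

In the simulation, a query in block $t$ is independent of the keys of stages $t'\ge t$. To hit such a key, its register must make an angle of at most $\pi/6$ with the key. The spherical cap bound shows that this has probability at most $e^{-3p/8}$.

For $\theta_{t'}$ with $t'\ge t$, condition on the stages before $t$ and on the linear measurements made so far in block $t$. The vectors $w_{it'}$ remain independent and Gaussian, with covariances $(I-Q_i)/k$. Here the $Q_i$ are projectors of total rank at most $N$. So $\theta_{t'}$ is Gaussian with covariance $\Xi/k$, where
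$$\Xi=I-\frac1n\sum_iQ_i,\qquad0\preceq\Xi\preceq I,\qquad\operatorname{tr}\Xi\ge k/2.$$
Whatever its conditional mean is, the next query satisfies
$$\mathbb P\big(\|y-\theta_{t'}\|\le\tfrac12\big)\le e^{k/8}\,\mathbb Ee^{-k\|y-\theta_{t'}\|^2/2}\le\frac{e^{k/8}}{\sqrt{\det(I+\Xi)}}\le e^{k/8}2^{-k/4}\le e^{-k/25}.\tag{15}$$
There are at most $4m$ bumps and $mN$ queries. A hit therefore has probability at most $4m^2Ne^{-p/25}\le0.1$. ∎

### 4.4. Optimality

**Theorem 3:** There is an absolute constant $C_0$ with the following property. If $K\ge C_0$ and $C_0\log^2(2ndK)\le r\le d$, then the complexity of the class given by Assumptions 1 and 2 is
$$\Theta\big(\min\{nrK,\ \Phi\}\big).$$

**Proof:** *Upper bounds.* Theorem 2 with $D_0=\Delta$ gives $O(\Phi)$. The bound $O(nrK)$ is known [12], and we recall a proof by a variant of the three-point method [24].

Move from $x$ to the better of the points $x\pm\alpha\xi$, where $\xi\sim N(0,I)$. Each step costs $2n$ queries. By Assumption 1, the expected new value is at most
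$$f(x)-\sqrt{2/\pi}\,\alpha\|\nabla f(x)\|+\alpha^2rL/2.$$
Take $\alpha=\varepsilon/(6rL)$ and $\lceil36rK\rceil$ steps. A uniformly chosen iterate then has expected gradient norm at most $\varepsilon/3$, and Markov's inequality applies.

*Scaling.* We may assume $x_0=0$. Given components $F_i$ whose average has initial gap at most $B$, put
$$f_i(x)=8\varepsilon\ell\,F_i(x/\ell),\qquad\ell=\Delta/(8\varepsilon B),$$
and let $f_i$ be constant in any unused coordinates. The gap of $f$ is at most $\Delta$. Its $\varepsilon$-stationary points correspond to points with $\|\nabla F\|\le1/8$, and Hessians are multiplied by $64BL/K$. Below, $c_1\le c_2\le 1$ are small absolute constants.

*Case $c_1\Psi(A)\ge1$.* Let $m$ be the largest power of two not exceeding $c_1\Psi(A)$. Put
$$R=\frac{c_2A}m,\qquad k=\Big\lfloor\min\Big\{\frac d2,\frac{c_2rK}m\Big\}\Big\rfloor,\qquad p=\lceil C\log(2ndK)\rceil.$$
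Since $m\le c_1A\le c_1K$, we have $R\ge c_2/c_1$ and $k\ge\lfloor r/2\rfloor$. For large $C_0$ we also have $P\le r/2$. Hence $k\ge p$ and $k+P\le d$. The definition of $\Psi$ gives
$$m^2\min\{m,k\}\le8c_1^2rA^2.$$

By (13) and Lemma 5, on $\mathcal G$ the scaled components have dominating matrices with $\|H_i\|\le CLmR/A=Cc_2L$ and
$$\operatorname{tr}H_i\le CL\Big(\frac{mk}K+\frac{m\min\{m,k\}}{RA}+\frac{mRP}A\Big)\le CrL\Big(c_2+\frac{c_1^2}{c_2}\Big).$$
Choose $c_2$ small, and then $c_1$ much smaller. Then $R\ge4R_0$, and both assumptions hold on $\mathcal G$.

Conditionally on $\mathcal G$, a correct algorithm succeeds with probability at least $2/3$. By Lemmas 4, 6 and 7, it makes at least $mN$ queries with conditional probability at least $2/3-1/9>1/2$. So on some instance its expected cost is at least
$$mN/2\ge c\,n\min\{md,\ rK\}\ge c\min\{\Phi,\ nrK\}.$$

*Case $c_1\Psi(A)<1$.* Here $\Phi=O(nd)$. Take $k=\lfloor\min\{d,rK/128\}\rfloor$ and
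$$F_i(y)=\tfrac12\|y\|^2-\sqrt n\langle w_{i1},y\rangle,$$
so that $\nabla F=y-\theta_1$. With probability at least $0.9$ we have $\|\theta_1\|\le2$. We may then scale with $B=2$, and both assumptions hold.

Each query is one linear measurement. By (15), success within $N$ queries has probability at most $e^{-k/25}\le0.1$. As before, $\Omega(nk)=\Omega(\min\{nd,nrK\})$ queries are necessary. ∎

The last result shows that the third entry of the bound depends on having a fixed matrix $H_i$ for each component. It disappears under the pointwise condition of [10].

**Theorem 4:** Let $K$ and $r$ be as in Theorem 3. Replace Assumption 1 by the condition that each $f_i$ is $L$-smooth and $\|\nabla^2f_i(x)\|_*\le rL$ almost everywhere. Then the complexity is
$$\Theta\big(\min\{nrK,\ nd+d\sqrt nK\}\big).$$

**Proof:** Theorem 2, with $d$ in place of $r$, gives $O(nd+d\sqrt nK)$. For the other upper bound we use the following result of [12]. If $f$ is $L$-smooth, has gap at most $\Delta$, and the positive eigenvalues of its Hessian sum to at most $rL$ almost everywhere, then $O(rK)$ values of $f$ suffice for success probability $2/3$. Each value costs $n$ queries.

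For the lower bound, suppose first that $c_1A\ge1$. Repeat the preceding proof with $R=4R_0$ and with $m$ the largest power of two not exceeding $c_1A$. By Lemma 5, the scaled Hessians have norm at most $Cc_1L$ and nuclear norm at most
$$CL\Big(\frac{mk}K+\frac{mP}A\Big)\le C(c_1+c_2)rL.$$
So the instance belongs to the class, and it forces $\Omega(n\min\{md,rK\})$ queries. If $c_1A<1$, the quadratic instance applies unchanged. ∎

## 5. Conclusion

We have determined, up to absolute constants, the zeroth-order query complexity of non-convex finite sums whose components have effective rank $r$. In the high-accuracy regime the coefficient of $L\Delta/\varepsilon^2$ is $\min\{nr,\sqrt{nrd}\}$. At intermediate accuracy a term of order $\varepsilon^{-4/3}$ appears, which is the cost of discovering the directions of curvature.

The upper bounds hold for every $r\in[1,d]$, while the matching lower bounds require $r\ge C_0\log^2(2ndK)$. All results count exact function values only. The algorithm stores $n$ matrices of size $d\times d$ as well as past iterates, and we have not optimized its memory or arithmetic cost.

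## References

[1] Nguyen L M, Liu J, Scheinberg K, Takáč M. SARAH: A Novel Method for Machine Learning Problems Using Stochastic Recursive Gradient. ICML, 2017.

[2] Fang C, Li C J, Lin Z, Zhang T. SPIDER: Near-Optimal Non-Convex Optimization via Stochastic Path-Integrated Differential Estimator. NeurIPS, 2018.

[3] Li Z, Bao H, Zhang X, Richtárik P. PAGE: A Simple and Optimal Probabilistic Gradient Estimator for Nonconvex Optimization. ICML, 2021.

[4] Kavis A, Skoulakis S, Antonakopoulos K, et al. Adaptive Stochastic Variance Reduction for Non-convex Finite-Sum Minimization. NeurIPS, 2022.

[5] Jiang W, Yang S, Wang Y, Zhang L. Adaptive Variance Reduction for Stochastic Optimization under Weaker Assumptions. arXiv:2406.01959.

[6] Marumo N, Takeda A. A General Recipe for Parameter-Free Nonconvex Optimization via Higher-Order Regularization. arXiv:2605.30891.

[7] Ji K, Wang Z, Zhou Y, Liang Y. Improved Zeroth-Order Variance Reduced Algorithms and Analysis for Nonconvex Optimization. ICML, 2019.

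[8] Zhu Y, Zhang M. An Adaptive Variance Reduction Zeroth-Order Algorithm for Finite-Sum Optimization. Frontiers in Computing and Intelligent Systems. Vol. 3 (2023), No. 3.

[9] Malladi S, Gao T, Nichani E, et al. Fine-Tuning Language Models with Just Forward Passes. NeurIPS, 2023.

[10] Yue P, Yang L, Fang C, Lin Z. Zeroth-order Optimization with Weak Dimension Dependency. COLT, 2023.

[11] Zhang L, Li B, Thekumparampil K K, Oh S, He N. DPZero: Private Fine-Tuning of Language Models without Backpropagation. ICML, 2024.

[12] Peng Y, Tang Z, Jia W. Lower Bounds for Smooth Nonconvex Zeroth-Order Optimization: The Price of Determinism under Low Curvature Trace. arXiv:2610.27550.

[13] Carmon Y, Duchi J C, Hinder O, Sidford A. Lower Bounds for Finding Stationary Points I. Mathematical Programming. Vol. 184 (2020).

[14] Peng Y, Tang Z, Jia W. Dense Weak Hiding: Closing Complexity Gaps in Nonconvex and PL Finite-Sum Optimization under Individual Smoothness. arXiv:2609.00045.

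[15] Xia Y, Yuan X-T. On Global Joint Lower Bounds in Zeroth-Order Nonconvex Optimization. arXiv:2610.19652.

[16] Hanzely F, Richtárik P. One Method to Rule Them All: Variance Reduction for Data, Parameters and Many New Methods. arXiv:1905.11266.

[17] Safaryan M, Hanzely F, Richtárik P. Smoothness Matrices Beat Smoothness Constants: Better Communication Compression Techniques for Distributed Optimization. arXiv:2102.07245.

[18] Zhang S, Tang Y. ZIVR: An Incremental Variance Reduction Technique for Zeroth-Order Composite Problems. arXiv:2601.05056.

[19] Duchi J, Hazan E, Singer Y. Adaptive Subgradient Methods for Online Learning and Stochastic Optimization. Journal of Machine Learning Research. Vol. 12 (2011).

[20] Makarychev Y, Manoj N S, Ovsiankin M. Streaming Algorithms for Ellipsoidal Approximation of Convex Polytopes. arXiv:2206.07250.

[21] Wu W, Zhang H, Chen Q, et al. Matching Randomized Bounds for Finite-Sum Nonconvex-Concave Optimization. arXiv:2610.16991.

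[22] Finding Stationary Points in Fixed Dimension: The Optimality of Gradient Descent and the Power of Randomization. arXiv:2612.42959.

[23] Boucheron S, Lugosi G, Massart P. Concentration Inequalities. Oxford University Press, 2013.

[24] Bergou E H, Gorbunov E, Richtárik P. Stochastic Three Points Method for Unconstrained Smooth Minimization. SIAM Journal on Optimization. Vol. 30 (2020).
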